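\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\def\qed{{\ \hfill\hbox{\vrule width1.0ex height1.0ex}\parfillskip 0pt}}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed\par\medskip}

\begin{document}
\title{Normality is characterized by $n+3$ convex likelihood ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A positive density $f$ on $\R^n$ is known to be Gaussian when $f(x+y)/f(x)$ is convex in $x$ for all shifts $y$. We ask how many shifts are really needed. On the line no finite number is enough. In every dimension $n\ge2$ the answer is exactly $n+3$, with no regularity assumed of $f$. In the plane, for instance, the vertices of a regular pentagon suffice. We also find all symmetric sets of shifts, bounded away from the origin, which force normality.
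\end{abstract}

\bigskip
\noindent {\bf AMS Subject Classification (MSC2020):} 62H05, 62E10, 26B25, 30C65.

\section{Introduction}
Jacobovic and Kella \cite{jk22} added to the characterizations of the normal law (see, {\em e.g.,} \cite{ag07,klr73}) the following one: a positive density $f$ on $\R^n$ is Gaussian if and only if $f(x+y)/f(x)$ is convex in $x$ for all $y$. Their proof integrates over all shifts and then lets the shift tend to zero. They also observed that on the line small shifts cannot be dispensed with, since a density proportional to $e^{-x^4}$ has convex ratios whenever $|y|\ge\sqrt6$. We show that this obstruction is peculiar to the line. For $n\ge2$ there are $n+3$ fixed shifts, which may be taken as long as one likes, such that convexity of these $n+3$ ratios forces $f$ to be Gaussian almost everywhere. No set of $n+2$ shifts has this property.

The question has a statistical reading. Each shift is an alternative in a location problem, and convexity of the likelihood ratios makes the acceptance regions of Bayes tests convex. The study in \cite{jk22} was prompted by the use of such convexity in the proof \cite{j21} that a test of Moran \cite{m73} is inadmissible. One might hope that non-Gaussian models with convex ratios reappear once there are only finitely many alternatives. In the multivariate case, $n+3$ suitable alternatives already rule them out.

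Rigidity from finitely many conditions is familiar when the conditions are equations. Montel \cite{m37} characterized polynomials by difference equations along generators of a dense subgroup (see also \cite{aa15}). Artstein-Avidan and Slomka \cite{as17} studied maps which send the lines of finitely many directions to lines. Here we have only inequalities. Moreover, no two of our $n+3$ shifts are opposite, so the device of \cite{jk22}, where a function is shown to be both convex and concave, is not available. Instead we build a substitute for the gradient of $\log f$, prove that it is quasiconformal, and identify its behavior at infinity. The directions of our shifts form Gale's alternating configuration \cite{g56}, and the residue computation in Lemma~\ref{rigid} is in the spirit of web geometry \cite{gz91,pp15}.

\section{Main results}
A {\em positive density} is a Borel function $f:\R^n\to(0,\infty)$ with integral $1$. Write $\Delta_yu(x)=u(x+y)-u(x)$ and
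\[
L_y(x)=f(x+y)/f(x),\qquad g_y=\log L_y=\Delta_y\log f,
\]
so that $\Delta_zg_y=\Delta_yg_z$. We call $S\subset\R^n\setminus\{0\}$ {\em determining} if every positive density with $L_y$ convex for all $y\in S$ is almost everywhere (a.e.) equal to a normal density. This notion is invariant under invertible linear maps. Two properties of $S$ will matter. In both, $\ell$ ranges over all lines through the origin.
\begin{description}
\item{\rm(D)} For every $\ell$, the set $S\setminus\ell$ generates a dense subgroup of $\R^n$.
\item{\rm(H)} For every $\ell$ and every $a\ne0$ there is $y\in S\setminus\ell$ with $a^Ty<0$.
\end{description}
Recall that a subgroup fails to be dense exactly when some nonzero linear functional is integer valued on it, and that a measurable function with a dense group of periods is a.e.\ constant. Our first lemma supplies the counterexamples.

\begin{lemma}\label{nec}
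A determining set which is bounded away from the origin satisfies {\rm(D)} and {\rm(H)}.
\end{lemma}

\begin{proof}
If (D) fails, there are $\ell$ and $a\ne0$ with $a^Ty\in\Z$ on $S\setminus\ell$, and we put $\psi(t)=\cos2\pi t$. If (H) fails, there are $\ell$ and $a\ne0$ with $a^Ty\ge0$ on $S\setminus\ell$, and we take $\psi$ with $\psi''=\arctan$. In both cases $|\psi''|$ and $|\psi'''|$ are bounded by a constant $C$, and $\psi(t+a^Ty)-\psi(t)$ is convex in $t$ for $y\in S\setminus\ell$.

If $a\perp\ell$, let $A=I$. Otherwise choose $e\in\ell$ with $a^Te=1$ and let $A=aa^T+I-ee^T/\|e\|^2$, which is positive definite and satisfies $Ae=a$. For small $\epsilon>0$,
\[
f(x)\propto\exp\left(-\tfrac12x^TAx+\epsilon\psi(a^Tx)\right)
\]
is a smooth non-Gaussian density. If $y\in S\setminus\ell$ or $a^Ty=0$, then $g_y$ is convex, hence so is $L_y$. Any other $y\in S$ has the form $he$ with $|h|\ge h_0$, for a fixed $h_0>0$. Then $g_y(x)=\chi(a^Tx)$, where
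\[
\chi(t)=-ht-h^2/2+\epsilon\left(\psi(t+h)-\psi(t)\right).
\]
If $\epsilon C\le\min(1/2,h_0/4)$, then $\chi''+(\chi')^2\ge-\epsilon C|h|+h^2/4\ge0$, so $e^\chi$ is convex. Thus $S$ is not determining.
\end{proof}

A {\em ridge function} is a function of $\nu^Tx$ alone, for some unit vector $\nu$.

\begin{lemma}\label{ridge}
If $S$ satisfies {\rm(D)} and $g_y$ is a continuous ridge function for every $y\in S$, then $f$ is a.e.\ equal to a normal density.
\end{lemma}

\begin{proof}
Let $g_y$ be a function of $\nu_y^Tx$. We claim that if $y,z\in S$ are linearly independent, then so are $\nu_y,\nu_z$. Otherwise, with $\nu=\nu_y$, the ratio $L_\xi$ is a function of $\nu^Tx$ for every $\xi$ in the lattice $\Lambda=\Z y+\Z z$. Let $\mu(t)$ be the integral of $f$ over the hyperplane $\nu^Tx=t$, which is positive and a.e.\ finite. Then $\mu(\nu^T(x+\xi))=L_\xi(x)\mu(\nu^Tx)$, so the a.e.\ positive function $f(x)/\mu(\nu^Tx)$ is $\Lambda$-periodic. Its integral over the slab $|\nu^Tx|\le2$ equals $4$. But infinitely many $\xi\in\Lambda$ satisfy $|\nu^T\xi|\le1$, so the slab contains infinitely many disjoint $\Lambda$-translates of a small ball. This contradiction proves the claim.

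For independent $y,z\in S$, the function $\Delta_zg_y=\Delta_yg_z$ depends on $\nu_y^Tx$ alone and also on $\nu_z^Tx$ alone, so it is constant. For fixed $y$, the vectors $z$ for which $\Delta_zg_y$ is constant form a closed subgroup, which is $\R^n$ by (D). Hence $g_y$ is affine.

Let $b_y$ be the gradient of $g_y$. Then $b_y^Tz=b_z^Ty$ for $y,z\in S$, and since $S$ spans $\R^n$ there is a symmetric matrix $M$ with $b_y=My$ on $S$. Put $u(x)=\log f(x)-\frac12x^TMx$, so that $\Delta_yu$ is constant for $y\in S$. For any $z\in\R^n$, every $y\in S$ is a period of $\Delta_zu$, and therefore $\Delta_zu$ is a.e.\ equal to a constant $\lambda(z)$. The function $\lambda$ is additive and measurable, hence linear. By Fubini's theorem $u-\lambda$ is a.e.\ constant. So $\log f$ is a.e.\ equal to a quadratic polynomial, and integrability makes $M$ negative definite.
\end{proof}

In the next four lemmas $n\ge2$ and $m=n+3$. The shifts of interest are
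\begin{equation}\label{shifts}
y_j=(-1)^jr_j\,(1,t_j,\ldots,t_j^{n-1})^T,\qquad j=1,\ldots,m,
\end{equation}
where $t_1<\cdots<t_m$ and $r_j>0$. Any $n$ of them are linearly independent. Identify $p\in\R^n$ with the polynomial $p(t)=\sum_ip_it^{i-1}$, and let $\Pi(t)=\prod_j(t_j-t)$. As $\Pi'(t_j)$ has the sign $(-1)^j$, there are $\omega_j>0$ with
\[
y_j^Tp=\omega_j\,p(t_j)/\Pi'(t_j).
\]
A {\em relation} among the $y_j$ is a vector $c\in\R^m$ with $\sum_jc_jy_j=0$. If $q$ is a polynomial of degree at most two, the residues of $qp/\Pi$ add up to zero. Comparing dimensions, the relations are exactly the vectors
\begin{equation}\label{rel}
c_j=q(t_j)/\omega_j,\qquad \deg q\le2 .
\end{equation}

Regard the indices as arranged on a circle, and call a set of consecutive indices (possibly none or all) an {\em arc}. We say that a three-dimensional subspace $Q\subset\R^m$ is {\em polygonal} if, for each pair of adjacent indices, it contains a vector which vanishes on this pair and is positive elsewhere. The space (\ref{rel}) is polygonal, as is seen from $q=(t-t_j)(t-t_{j+1})$ and $q=(t-t_1)(t_m-t)$.

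A polygonal space contains a positive vector $\rho$. It can therefore be written as the set of vectors $(\rho_j\varphi(P_j))_j$, where $P_1,\ldots,P_m$ are fixed points in the plane and $\varphi$ ranges over the affine functions. By the definition, the $P_j$ are the consecutive vertices of a convex $m$-gon. Consequently no two coordinates are proportional on $Q$. Also, if a vector of $Q$ has no zero coordinate, then it is negative on an arc and positive elsewhere, and every single index occurs as such an arc.

\begin{lemma}\label{signs}
Let $U,V\subset\R^m$ be subspaces which strictly contain a polygonal space $Q$, with $\dim U+\dim V=m+3$. Then there are $\alpha\in U$ and $\beta\in V$ such that $\alpha_j\beta_j>0$ for all $j$ and $\{j:\alpha_j<0\}$ is not an arc.
\end{lemma}

\begin{proof}
Suppose not. Let $N=\{4,\ldots,m\}$, and let $O$ be the closed orthant in which the second coordinate is nonpositive and the others are nonnegative. Since $Q$ meets the interior of $O$, the pointed cone $U\cap O$ has dimension $\dim U$, and so has at least $\dim U$ facets. Each facet lies in exactly one coordinate hyperplane. Let $N_U$ be the set of indices in $N$ which define facets, and define $N_V$ likewise.

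Crossing the facet of $l\in N_U$ gives a vector of $U$ which is negative on $\{2,l\}$ and positive elsewhere. As $\{2,l\}$ is not an arc, $N_U$ and $N_V$ are disjoint. On the other hand $|N_U|\ge\dim U-3$ and $|N_V|\ge\dim V-3$, and these bounds add up to $|N|$. Hence $N_U,N_V$ are nonempty and partition $N$, and both cones are simplicial. Thus the coordinates of $\alpha\in U$ on $\{1,2,3\}\cup N_U$ are free, as are those of $\beta\in V$ on $\{1,2,3\}\cup N_V$. The remaining coordinates are given by
\begin{align*}
\alpha_l&=-\kappa_{l2}\alpha_2+\sum_{i\in\{1,3\}\cup N_U}\kappa_{li}\alpha_i\qquad(l\in N_V),\\
\beta_l&=-\kappa_{l2}\beta_2+\sum_{i\in\{1,3\}\cup N_V}\kappa_{li}\beta_i\qquad(l\in N_U),
\end{align*}
with all $\kappa_{li}\ge0$. Coefficients which do not appear are set to zero. Substituting a vector of $Q$ which vanishes at $l$ and is positive elsewhere shows that $\kappa_{l2}>0$.

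We take $\alpha_2=\beta_2=-1$ and give every other free coordinate one of the values $\epsilon,-\epsilon,-1/\epsilon$, with $\epsilon>0$ small. A dependent coordinate is then negative if it involves, with a positive coefficient, a coordinate equal to $-1/\epsilon$. Otherwise it is positive.

Assume first that for each $l\in N$ there is $i\in N$ with $\kappa_{li}>0$. Let coordinates $1$ and $3$ be $\epsilon$, and let the free coordinates in $N$ be $-1/\epsilon$. Then $\alpha$ and $\beta$ are both positive on $\{1,3\}$ and negative elsewhere, a contradiction.

So some $l$, say in $N_V$, has $\kappa_{li}=0$ for all $i\in N$. Substituting the vectors of $Q$ which vanish on $\{2,3\}$ and on $\{1,2\}$ gives $\kappa_{l1},\kappa_{l3}>0$. Pick $k\in N_U$. Reflecting the circle about the index $2$ if necessary, assume $k<l$. Let $\alpha_3=-1/\epsilon$ and $\alpha_i=\epsilon$ on $\{1\}\cup N_U$, and then let $\beta_i=\epsilon\,{\rm sign}\,\alpha_i$ on $\{1,3\}\cup N_V$. Now $\beta$ is positive on $N_U$, so $\alpha$ and $\beta$ have the same signs. At $1,3,k,l$ these signs are $+,-,+,-$, again a contradiction.
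\end{proof}

The next inequality expresses convexity of sublevel sets through first derivatives at just two points. We write $\partial_w$ for the derivative along $w$.

\begin{lemma}\label{two}
Let $h:\R^n\to\R$ be continuous, quasi-convex, and differentiable at $x_0$ and $x_1=x_0+w$. Assume that $\partial_wh(x_0)\,\partial_wh(x_1)>0$. For $v\in\R^n$ let $\mathcal I(\epsilon)=\int_0^1h(x_0+sw+\epsilon v)\,{\rm d}s$. Then
\[
\liminf_{\epsilon\to0}\frac{\mathcal I(\epsilon)+\mathcal I(-\epsilon)-2\mathcal I(0)}{\epsilon^2}\ \ge\ \frac{(\partial_vh(x_1))^2}{\partial_wh(x_1)}-\frac{(\partial_vh(x_0))^2}{\partial_wh(x_0)}\,.
\]
\end{lemma}

\begin{proof}
For $i=0,1$ put $\lambda_i=h(x_i)$, $a_i=\partial_wh(x_i)$ and $b_i=\partial_vh(x_i)$. Both sides are unchanged when $x_0$ and $x_1$ are interchanged, so we may assume $a_0,a_1>0$. Let $\psi_\epsilon(s)=h(x_0+sw+\epsilon v)$. A quasi-convex function on $\R$ which is larger at $s_2$ than at some $s_1<s_2$ is nondecreasing on $[s_2,\infty)$. It follows that $\lambda_0<\lambda_1$. It also follows that there is $\delta>0$ such that, for all small $|\epsilon|$, the function $\psi_\epsilon$ is nondecreasing on $[-\delta,\infty)$ and $\psi_\epsilon(-\delta)<\lambda_0<\lambda_1<\psi_\epsilon(1+\delta)$.

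For $\lambda\in[\lambda_0,\lambda_1]$ let $\tau(\lambda,\epsilon)=\sup\{s:\psi_\epsilon(s)\le\lambda\}$. This is concave in $\epsilon$, because the sublevel sets of $h$ are convex. With $\tau_i=\tau(\lambda_i,\epsilon)$, Fubini's theorem gives
\[
\int_{\tau_0}^{\tau_1}\psi_\epsilon(s)\,{\rm d}s=\lambda_1\tau_1-\lambda_0\tau_0-\int_{\lambda_0}^{\lambda_1}\tau(\lambda,\epsilon)\,{\rm d}\lambda .
\]
Therefore
\[
\mathcal I(\epsilon)=\lambda_1-\int_{\lambda_0}^{\lambda_1}\tau(\lambda,\epsilon)\,{\rm d}\lambda+E_1-E_0,\qquad E_i=\int_{\tau_i}^{i}(\psi_\epsilon(s)-\lambda_i)\,{\rm d}s .
\]
Now $\psi_\epsilon(s)-\lambda_i=a_i(s-i)+b_i\epsilon+o(|s-i|+|\epsilon|)$. Together with monotonicity, this yields $\tau_i=i-b_i\epsilon/a_i+o(\epsilon)$ and $E_i=b_i^2\epsilon^2/(2a_i)+o(\epsilon^2)$. Since $-\int\tau\,{\rm d}\lambda$ is convex in $\epsilon$, the result follows.
\end{proof}

A homeomorphism $F$ of $\R^n$ into $\R^n$ is {\em $K$-quasiconformal} if it belongs to $W^{1,n}_{\rm loc}$ and $\|DF\|^n\le K|\det DF|$ a.e. We use three classical facts, valid for $n\ge2$. The first is a case of Reshetnyak's theorem \cite[Theorem~I.4.1]{r93}, and the others can be found in \cite{v71}.
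\begin{description}
\item{\rm(Q1)} If $F:\R^n\to\R^n$ is nonconstant and $C^1$, $\det DF$ does not change sign and $\|DF\|^n\le K|\det DF|$, then every fiber of $F$ is discrete.
\item{\rm(Q2)} A quasiconformal map of $\R^n$ into $\R^n$ is onto, and at almost every point it is differentiable with an invertible derivative. We call such points {\em regular}.
\item{\rm(Q3)} A sequence of $K$-quasiconformal maps of $\R^n$ with $F_k(0)=0$ and $\|F_k(e_1)\|=1$ has a subsequence which converges locally uniformly to a quasiconformal map.
\end{description}

\begin{lemma}\label{rigid}
Let $y_j$ be as in (\ref{shifts}), and let $\Phi:\R^n\to\R^n$ be quasiconformal. If $h_j=y_j^T\Phi$ is quasi-convex for every $j$, then each set $\{h_j=0\}$ is a hyperplane.
\end{lemma}

\begin{proof}
Let $J$ be a set of $n$ consecutive integers in $\{1,\ldots,m\}$, and let
\[
\Gamma=\{a\in\R^n:y_j^Ta>0\text{ for }j\in J\}.
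\]
A polynomial $a\in\Gamma$ has the sign $(-1)^j$ at $t_j$ for $j\in J$. So it has degree $n-1$ and simple roots $\sigma_k\in(t_k,t_{k+1})$, where $k,k+1\in J$. In particular, for each $j=1,\ldots,m$ the sign of $y_j^Ta$ is nonzero and is the same for all $a\in\Gamma$. Moreover $\Pi(\sigma_k)a'(\sigma_k)<0$. Let $b\in\R^n$, and let $c$ and $q$ be as in (\ref{rel}). The rational function $qb^2/(\Pi a)$ is $O(t^{-2})$ at infinity, so its residues add up to zero. That is,
\begin{equation}\label{res}
B_q(a,b):=\sum_{j=1}^mc_j\frac{(y_j^Tb)^2}{y_j^Ta}=\sum_k\frac{q(\sigma_k)\,b(\sigma_k)^2}{|\Pi(\sigma_k)a'(\sigma_k)|}\,.
\end{equation}

Let $x_0$ and $x_1=x_0+w$ be regular points, put $a_i=D\Phi(x_i)w$, and assume that $a_0\in\Gamma$. We claim that $a_1$ is a positive multiple of $a_0$.

First, $a_1\in\Gamma$. Indeed, for $j\in J$ quasi-convexity and $\partial_wh_j(x_0)>0$ imply that $h_j(x)<h_j(x_1)$ for $x=x_0$, and so for all $x$ near $x_0$. For these $x$ we have $\nabla h_j(x_1)^T(x_1-x)\ge0$. Since $\nabla h_j(x_1)\ne0$, the inequality is strict at $x=x_0$.

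Lemma~\ref{two} therefore applies to every $h_j$. If $q\ge0$, multiply its inequalities by $c_j\ge0$ and add them. As $\sum_jc_jh_j=0$, we obtain for all $v$
\begin{equation}\label{mono}
B_q(a_1,b_1)\le B_q(a_0,b_0),\qquad b_i=D\Phi(x_i)v .
\end{equation}
Suppose that a root $\sigma$ of $a_0$ is not a root of $a_1$. Take $q(t)=(t-\sigma)^2$, and choose $v$ so that $b_0(t)=a_0(t)/(t-\sigma)$. By (\ref{res}) the right side of (\ref{mono}) is zero, and then $b_1$ must vanish at all $n-1$ roots of $a_1$. Thus $b_1$ is a multiple of $a_1$, so $v$ is a multiple of $w$, so $b_0$ is a multiple of $a_0$. This is false. Hence $a_0$ and $a_1$ have the same roots, and the claim follows.

Fix a regular point $x_0$, and write $p=\Phi(x_0)$ and $D_0=D\Phi(x_0)$. Since $\Phi$ is continuous and in $W^{1,n}_{\rm loc}$, for almost every $a\in\Gamma$ the curve $s\mapsto\Phi(x_0+sD_0^{-1}a)$ is locally absolutely continuous on $(0,\infty)$. Also, for almost every $a$, the point $x_0+sD_0^{-1}a$ is regular for almost every $s$. By the claim, the derivative of the curve is a.e.\ a positive multiple of $a$. So $\Phi$ maps the ray $x_0+\R_+D_0^{-1}a$ into the ray $p+\R_+a$. By continuity this holds for all $a\in\overline\Gamma$. The first ray is mapped onto the second, because a homeomorphism of $\R^n$ is proper. Consequently,
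\begin{equation}\label{flat}
\Phi^{-1}\left(p+(\overline\Gamma\cap y_j^\perp)\right)\subset x_0+D_0^{-1}y_j^\perp ,
\end{equation}
and the right side is a hyperplane.

Let $j\in J$ and $z_0,\ldots,z_n\in y_j^\perp$. As $(y_k)_{k\in J}$ is a basis, there is $p^*\in y_j^\perp$ with $z_i-p^*\in\overline\Gamma$ for all $i$. By (\ref{flat}), the points $\Phi^{-1}(p+z_i-p^*)$ are affinely dependent whenever $p$ is the image of a regular point. Such $p$ are dense, so letting $p\to p^*$ shows that the points $\Phi^{-1}(z_i)$ are affinely dependent. Hence $\{h_j=0\}=\Phi^{-1}(y_j^\perp)$ lies in a hyperplane. It disconnects $\R^n$, so it is the whole hyperplane. Finally, every index $j$ belongs to some $J$.
\end{proof}

For a convex function $L:\R^n\to\R$, the {\em recession cone} $R$ consists of those $w$ for which $L(x+sw)$ is nonincreasing in $s$ for every $x$. It is a closed convex cone, and it coincides with the recession cone of each nonempty sublevel set. In particular, if $w\notin R$, then $L(x+sw)\to\infty$ as $s\to\infty$, uniformly for $x$ in bounded sets; see \cite[Section~8]{r70}. If $R$ contains a half-space, then $L$ is a ridge function.

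\begin{lemma}\label{key}
Suppose that the vectors (\ref{shifts}) generate a dense subgroup, and that $f$ is a positive density with every $L_{y_j}$ convex. Then every $L_{y_j}$ is a ridge function.
\end{lemma}

\begin{proof}
Write $g_j=g_{y_j}$, which is continuous and quasi-convex, and let $R_j$ be the recession cone of $L_{y_j}$.

\medskip\noindent{\em Step 1: a substitute for $\nabla\log f$.}
We average as in the construction of box splines \cite{bhr93}. Let $A_iu(x)=\int_0^1u(x+sy_i)\,{\rm d}s$. On continuous functions these operators commute, and $\partial_{y_i}A_i=\Delta_{y_i}$. Define
\[
G_j=\Big(\prod_{i\ne j}A_i\Big)g_j .
\]
The function $G_j$ has a continuous derivative along each $y_i$ with $i\ne j$, so it is $C^1$. The identity $\Delta_{y_i}g_j=\Delta_{y_j}g_i$ gives $\partial_{y_i}G_j=\partial_{y_j}G_i$. For a relation $c$ and any $i$, it follows that
\[
\partial_{y_i}\sum_jc_jG_j=\nabla G_i^T\sum_jc_jy_j=0 ,
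\]
so $\sum_jc_jG_j$ is constant. Therefore there is a $C^1$ map $F:\R^n\to\R^n$ with
\[
y_j^TF(x)=G_j(x)-G_j(0),\qquad j=1,\ldots,m .
\]
Each $G_j$ is an average of translates of $g_j$ by vectors of length at most $r=\sum_i\|y_i\|$. Hence $G_j$ is nonincreasing along every $w\in R_j$, while
\begin{equation}\label{infty}
y_j^TF(sw)\to\infty\quad\text{as }s\to\infty,\qquad\text{if }w\notin R_j .
\end{equation}
The first fact says that every $DF(x)$ lies in the closed convex cone
\[
\mathcal C=\{H\in\R^{n\times n}:y_j^THw\le0\text{ for all }j\text{ and all }w\in R_j\}.
\]
Let $T$ be the complement of a pair of adjacent indices. There is a nonnegative relation with support $T$, so (\ref{infty}) implies that
\begin{equation}\label{cover}
\bigcup_{j\in T}R_j=\R^n .
\end{equation}

\noindent{\em Step 2: $\mathcal C$ contains an invertible matrix.}
No $v\ne0$ has $\pm v\in R_j$ for all $j$. Otherwise $\Delta_{y_j}g_v=\Delta_vg_j=0$ for all $j$, so $g_v$ has a dense group of periods and $L_v$ is a.e.\ constant. The constant is $1$, since $f$ is a density, and a positive periodic function is not integrable. In view of (\ref{infty}), this also shows that $F$ is not constant.

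Let $H_0$ be in the relative interior of $\mathcal C$, and let $H_0v=0$. If $v\in R_j$, the linear functional $H\mapsto y_j^THv$ is nonpositive on $\mathcal C$ and zero at $H_0$. It therefore vanishes on $\mathcal C$, and $y_j^TF(sv)=0$ for all $s$. If $v\notin R_j$, then (\ref{infty}) applies. Since there is a relation with all $c_j>0$, the second case cannot occur for any $j$. The same holds for $-v$, so $v=0$. Thus $H_0$ is invertible.

\medskip\noindent{\em Step 3: every nonzero $H\in\mathcal C$ is invertible.}
Call $n+1$ vectors a {\em positive basis} if every $w\ne0$ has a negative inner product with one of them. Equivalently, they span $\R^n$ and satisfy a relation with positive coefficients. Any $n$ of them are then independent. We show that for all $H\in\mathcal C$ and $s_1,\ldots,s_m\ge0$, the vectors
\begin{equation}\label{z}
z_j=H_0^Ty_j+s_jH^Ty_j,\qquad j\in T,
\end{equation}
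form a positive basis, for every $T$ as in (\ref{cover}).

This is true when all $s_j=0$, and we increase the $s_j$ one at a time. Note that always $z_i^Tw\le0$ for $w\in R_i$. Suppose that $(z_i)_{i\in T}$ is a positive basis, fix $j\in T$, and let
\[
C=\{w:z_i^Tw\ge0\text{ for }i\in T\setminus\{j\}\}.
\]
The interior of this simplicial cone misses $R_i$ for $i\in T\setminus\{j\}$, so $C\subset R_j$ by (\ref{cover}). Every nonzero $w\in C$ thus satisfies both $z_j^Tw<0$ and $y_j^THw\le0$. Hence increasing $s_j$ preserves the positive basis, as required. The inclusion $C\subset R_j$ also shows that each $R_j$ has interior points.

It follows that the relations among $z_1,\ldots,z_m$ form a polygonal space, for every choice of $s_j\ge0$. Suppose that $H\in\mathcal C$ has rank $k$ with $0<k<n$, and let
\[
U=\Big\{\alpha:\sum_j\alpha_jH_0^Ty_j\in{\rm range}(H^T)\Big\},\qquad V=\Big\{\beta:\sum_j\beta_jH^Ty_j=0\Big\}.
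\]
Both spaces contain the polygonal space (\ref{rel}), and their dimensions are $3+k$ and $3+n-k$. Take $\alpha,\beta$ from Lemma~\ref{signs}, and choose $\beta^0\in\R^m$ with $\sum_j(\alpha_jH_0^Ty_j+\beta_j^0H^Ty_j)=0$. For large $\lambda$, all the numbers $s_j=(\beta_j^0+\lambda\beta_j)/\alpha_j$ are positive, and for these $s_j$ we have $\sum_j\alpha_jz_j=0$. So $\alpha$ lies in a polygonal space, although its negative coordinates do not form an arc. This contradiction completes the step.

\medskip\noindent{\em Step 4: $F$ is quasiconformal.}
By Step 3 and compactness of the unit sphere of $\mathcal C$, there is $K$ with $\|H\|^n\le K|\det H|$ on $\mathcal C$. Taking all $s_j=s$ in (\ref{z}) shows that $H_0+sH$ is invertible for all $s\ge0$, so $\det H$ has the sign of $\det H_0$ for nonzero $H\in\mathcal C$. By (Q1), the fibers of $F$ are discrete.

Suppose that $F(x)=F(x')$ with $x\ne x'$. The matrix $\int_0^1DF(x+s(x'-x))\,{\rm d}s$ belongs to $\mathcal C$ and annihilates $x'-x$, so it is zero. For $w\in R_j$, the continuous nonpositive function $y_j^TDF\,w$ then vanishes on the segment $[x,x']$. Since each $R_j$ has interior points, $DF=0$ on this segment, contradicting discreteness. Hence $F$ is injective, and so it is $K$-quasiconformal.

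\medskip\noindent{\em Step 5: the limit at infinity.}
By (Q2), $F$ is a homeomorphism onto $\R^n$, so $d_k=\|F(ke_1)\|\to\infty$. By (Q3), along a subsequence $F(kx)/d_k$ converges locally uniformly to a quasiconformal map $\Phi$ with $\Phi(0)=0$. Choose $w_j$ such that $R_j$ contains the closed ball of radius $r$ about $w_j$. Then
\[
G_j(x+w_j)\le g_j(x)\le G_j(x-w_j)\qquad\text{for all }x .
\]
Along the subsequence we therefore have
\[
g_j(kx)/d_k\to y_j^T\Phi(x)=h_j(x).
\]
In particular $h_j$ is quasi-convex. By Lemma~\ref{rigid}, $\{h_j=0\}$ is a hyperplane through the origin, and since $\Phi$ is onto, $h_j$ is negative on one of its sides. For $w$ on that side, $g_j(kw)\to-\infty$ along the subsequence, so $w\in R_j$. Thus $R_j$ contains a half-space.
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{main}
For $n=1$ no finite set is determining. For $n\ge2$ the least size of a determining set is $n+3$. More precisely, the following hold for $n\ge2$.
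\begin{description}
\item{\rm(i)} No set with at most $n+2$ elements is determining.
\item{\rm(ii)} The set (\ref{shifts}) is determining if and only if every $n+2$ of its elements generate a dense subgroup of $\R^n$.
\item{\rm(iii)} In particular, a positive density $f$ is a.e.\ equal to a normal density if $f(x+y_j)/f(x)$ is convex in $x$ for the shifts
\[
y_j=(-\pi)^j(1,j,\ldots,j^{n-1})^T,\qquad j=1,\ldots,n+3 .
\]
\end{description}
\end{theorem}

\begin{proof}
For $n=1$, (D) fails with $\ell=\R$, and Lemma~\ref{nec} applies.
\begin{description}
\item{(i)} Let $|S|\le n+2$. Choose a hyperplane $a^\perp$ containing $n-1$ elements of $S$, or all of them if there are fewer. At most three elements remain. After replacing $a$ by $-a$ if necessary, at most one satisfies $a^Ty<0$. So (H) fails, and Lemma~\ref{nec} applies.
\item{(ii)} No two of the $y_j$ are parallel, so the stated condition is (D). It is necessary by Lemma~\ref{nec}, and sufficient by Lemmas~\ref{key} and~\ref{ridge}.
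\item{(iii)} We check that even $n+1$ of these shifts generate a dense subgroup. Suppose that $a^Ty_j=k_j\in\Z$ for $n+1$ indices $j$, that is, $a(j)=k_j(-\pi)^{-j}$. The polynomial $a$ has degree less than $n$, so its divided difference at these $n+1$ points is zero. This gives $\sum_jc_jk_j(-\pi)^{-j}=0$ with nonzero rational $c_j$. As $\pi$ is transcendental, all $k_j$ vanish, and hence $a=0$.
\end{description}
\end{proof}

For symmetric sets there is a complete criterion, and its proof is much shorter.

\begin{theorem}\label{sym}
Let $n\ge1$, and let $S=-S$ be bounded away from the origin. Then $S$ is determining if and only if it satisfies {\rm(D)}. For $n\ge2$, the smallest symmetric determining sets consist of $n+2$ pairs $\pm y$.
\end{theorem}

\begin{proof}
Necessity is Lemma~\ref{nec}. For sufficiency let $y\in S$. As in \cite{jk22}, we use the identity $1/L_y(x)=L_{-y}(x+y)$, which shows that $1/L_y$ is convex. Let $R$ be the recession cone of $L_y$. If $w\notin R$, then $1/L_y(sw)\to0$ as $s\to\infty$. So $w$ is in the recession cone of $1/L_y$, which is $-R$. Thus $R\cup(-R)=\R^n$, and a closed convex cone with this property contains a half-space. Hence $g_y$ is a ridge function, and Lemma~\ref{ridge} applies.

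A dense subgroup needs at least $n+1$ generators, so (D) requires at least $n+2$ pairs. The pairs $\pm y_1,\ldots,\pm y_{n+2}$ from Theorem~\ref{main}(iii) satisfy (D), by the proof of that part.
\end{proof}

\section{Some discussion}
The remarks below give examples, compare the theorems with \cite{jk22}, and state what remains open.

\begin{remark}{\rm
Let $n\ge2$ and $\epsilon>0$. Dilating the set in Theorem~\ref{main}(iii) shows that $\{y:\|y\|\ge\epsilon\}$ is determining. So the one-dimensional example in \cite[Remark~4]{jk22} has no multivariate counterpart. Contracting the same set shows that $\{y:0<\|y\|<\epsilon\}$ is determining. In \cite[Remark~2]{jk22} this was obtained only for differentiable $f$.
}\end{remark}

\begin{remark}{\rm
In the plane, a set $S$ of five shifts is determining if and only if it satisfies (D) and (H). Indeed, by (H) every open half-plane bounded by a line through the origin contains at least two of the shifts. Applying this to the line through one of them shows that no two are parallel. After a rotation they are $\pm r_j(1,t_j)^T$ with $r_j>0$ and $t_1<\cdots<t_5$. The half-plane $x_2>\sigma x_1$ contains two or three of them. This number decreases or increases by one as $\sigma$ passes $t_j$, according as the $j$th sign is $+$ or $-$. So the signs alternate, and $S$ or $-S$ has the form (\ref{shifts}).

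For example, the fifth roots of unity are determining. They satisfy (H), and any four of them generate the dense group $\Z[e^{2\pi i/5}]$. The eighth roots of unity also generate a dense group, but they are not determining. After $\pm1$ are removed, all real parts lie in $\Z/\sqrt2$, so (D) fails. The proof of Lemma~\ref{nec} gives the counterexample
\[
f(x)\propto\exp\left(-\tfrac12\|x\|^2+\epsilon\cos(2\sqrt2\,\pi x_1)\right),\qquad\epsilon>0\text{ small}.
\]
}\end{remark}

\begin{remark}{\rm
For a finite set $S$, equality almost everywhere is the most one can ask. Doubling a normal density on the countable group generated by $S$ changes none of the ratios $L_y$, $y\in S$.
}\end{remark}

\begin{remark}{\rm
Convexity and log-convexity of the ratios are equivalent when all shifts are used \cite[Theorem~1]{jk22}. They differ when shifts are counted, since for log-convexity $n+1$ shifts suffice, even for $n=1$. Take the unit vectors together with $-(\pi,\pi^2,\ldots,\pi^n)^T$. These form a positive basis and generate a dense group. The functions $G_j$ in Step~1 of the proof of Lemma~\ref{key} are now convex, and a positive combination of them is constant, so they are affine. The second differences of $g_j$ are continuous, nonnegative and average to zero, so $g_j$ is affine too. The last paragraph of the proof of Lemma~\ref{ridge} then applies.
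}\end{remark}

\begin{remark}{\rm
Are (D) and (H) sufficient for every finite set? We have proved this for symmetric sets, for the sets (\ref{shifts}), and for five shifts in the plane. We do not know the answer in general. The proof of Lemma~\ref{key} uses the polygonal structure of the relations in Step~3, and it uses the moment curve through Lemma~\ref{rigid}. Both arguments would have to be extended.
}\end{remark}

\end{document}
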